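# Hidden-Scale Noise Can Beat Every Linear Gaussian Diffusion, Assuming One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The forward process of a diffusion model can be redesigned by changing the shape of the noise, or by keeping Gaussian noise and changing its basis, schedule and filter. We show that the second freedom cannot replace the first. We study noise whose coordinates are Gaussian with independent random variances hidden from the learner, such as coordinatewise Student-t noise. Assume that one-way functions secure against polynomial-size circuits exist. For every nondegenerate variance law with a finite logarithmic moment, and every $\varepsilon\in(0,1/2)$, we construct efficiently samplable data on $\mathbb R^d$ with two properties. Polynomial-size circuits sample the posterior under this noise, at every amplitude, with vanishing error. Under every linear Gaussian observation whose retained signal fraction lies in $[\varepsilon,1-\varepsilon]$, their total variation error tends to one. The observation matrices may be singular and tuned to the data law. The lower bound therefore covers anisotropic and blurring diffusions, autoregression in any fixed basis, and latent-scale models that reveal their scales. On the same data, every fixed variance law that is not a rescaling of the chosen one also fails. The proof rests on two unconditional results: on suitably spread data, linear Gaussian observations reduce to revealed scale mixtures, and no such mixture reproduces a hidden one. The lower bounds concern posterior sampling and reverse paths, not unconditional sampling.

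## 1 Introduction

A diffusion model learns to undo a prescribed corruption of the data (Ho et al., 2020; Song et al., 2021). One line of work keeps this corruption linear and Gaussian and changes its geometry, through blurring, subspace projections, or learned multivariate dynamics (Hoogeboom & Salimans, 2023; Jing et al., 2022; Singhal et al., 2023). Another changes the noise distribution, usually to a Gaussian scale mixture (Yoon et al., 2023; Shariatian et al., 2025; Pandey et al., 2025). Anonymous (2027) learn the scale law under a nonparametric prior. Their target is the law that minimizes the score risk of a learner with finite resources, and their score network is conditioned on a single latent scale per trajectory.

It is unclear whether the shape of the noise offers anything that a well-designed Gaussian process does not. Cherkaoui et al. (2026) describe a trade-off between initialization and training for heavy-tailed noise. Shen & Zhao (2026) observe that, once the denoiser is given the mixing variables, their law acts only through initialization, approximation, estimation and optimization effects. An unrestricted learner can reverse any corruption, so a fundamental advantage must be an advantage in resources.

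Existing computational results treat particular corruptions. Ghio et al. (2024) compare isotropic diffusion with random-order autoregression through the phase diagrams of spin glasses. Montanari & Vu (2025) give an easily sampled distribution whose isotropic Gaussian denoiser is intractable under an information-computation conjecture. Closest to our work, Gupta et al. (2024) encode a string $u$ and its image $f(u)$ under a one-way function so that isotropic Gaussian scores are easy while one inpainting problem is hard. These results do not exclude a better linear Gaussian process. For example, when $u$ and $f(u)$ occupy different coordinates, a linear schedule can generate $u$ first.

We construct data on which no linear Gaussian redesign helps. We compare

$$Y_i=X_i+\sqrt{\Lambda_i}\,Z_i\quad(\Lambda_i\sim G\text{ independent and hidden})\qquad\text{with}\qquad Y=AX+BZ,$$

where $Z$ is standard Gaussian. Assuming one-way functions, for each nondegenerate $G$ with a finite logarithmic moment there is a data law for which the first perturbation is efficiently reversible at every amplitude. The second is intractable for all $A,B$ whose retained signal fraction lies in a prescribed interval $[\varepsilon,1-\varepsilon]$.

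The difficulty is the order of the quantifiers. The matrices are chosen after the data law, so they can select coordinates, cancel one coordinate against another, or measure a subspace exactly. We therefore spread every bit of $u$ and $f(u)$ over almost all coordinates, as a weak even perturbation of a Gaussian density. A linear observation acts on such perturbations through entrywise powers of a positive semidefinite contraction. These powers are averages of signed permutations, and there are too few permutations to disturb many bits at once. For most bits, the observation then acts as a scale mixture whose scales are revealed. Hidden scales transmit even functions with a different pattern of strengths, and we amplify this difference into a computational separation.

The paper makes three contributions. (1) We prove a reduction of linear Gaussian observations of spread data to revealed scale mixtures, uniformly over the matrices. (2) We prove that no revealed mixture matches a nondegenerate hidden one. (3) Assuming one-way functions, we show that any closed family of nondegenerate scale laws, in the sense of Section 2.1, is exactly the tractable family for some data. On those data, every linear Gaussian process that passes through an intermediate noise level fails.

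## 2 Perturbation Classes and Efficient Reversal

Let $X\sim P_d$ be a data point in $\mathbb R^d$. We define the two classes of perturbations, the computational task, and the statistical model used to compare them.

### 2.1 Hidden-Scale Perturbations

A *scale law* is a probability law $G$ on $(0,\infty)$ with

$$L(G):=1+\int|\log\lambda|\,G(d\lambda)<\infty.$$

It is *nondegenerate* if it is not a point mass. Its hidden-scale perturbation is $Y_i=X_i+\sqrt{\Lambda_i}Z_i$, where $\Lambda_i\sim G$ and $Z_i\sim\mathcal N(0,1)$ are independent and only $Y$ is observed. We let $\delta_0$ stand for $Y=X$ and $\delta_\infty$ for an empty observation.

A *closed family* is a set $\mathcal A$ of nondegenerate scale laws such that $\bar{\mathcal A}:=\mathcal A\cup\{\delta_0,\delta_\infty\}$ is closed under weak convergence on $[0,\infty]$. The rescalings of one nondegenerate scale law form a closed family, as does any finite set of such laws.

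### 2.2 Linear Gaussian Perturbations

A *linear Gaussian observation* is $Y=AX+BZ$, where $Z$ is an independent standard Gaussian vector. The matrices may be rectangular or singular, and $B$ may vanish. Define

$$K:=A^\top(AA^\top+BB^\top)^{+}A,\qquad 0\preceq K\preceq I.$$

For standard Gaussian input, $K$ is the covariance of $\mathbb E[X\mid Y]$. We call $\operatorname{tr}K/d$ the *retained fraction*. It equals $1/(1+\lambda)$ for isotropic noise of variance $\lambda$, and $j/d$ for an exact projection of rank $j$.

### 2.3 Efficient Reversal

We model a trained network by a randomized Boolean circuit of polynomial size. The circuit may depend arbitrarily on the data law and the perturbation, so our lower bounds hold for any amount of training. Let $[X]$ denote $X$ rounded to $d$ binary places. The *reversal error* of a circuit $\mathsf S$ is

$$\mathrm{TV}\big(\mathrm{Law}([X],Y),\ \mathrm{Law}(\mathsf S(Y),Y)\big).$$

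Circuits read real inputs rounded to polynomially many fixed-point digits. In computational statements, matrices have polynomial dimensions and entries of magnitude at most $2^{\mathrm{poly}(d)}$. We describe our algorithms in exact arithmetic. They use polynomially many elementary operations and scalar random draws, and polynomially many digits make their rounding errors negligible.

**Assumption 2.1 (One-way functions).** There are maps $f:\{\pm1\}^k\to\{\pm1\}^k$, computed by circuits of size polynomial in $k$, such that every polynomial-size circuit family finds a preimage of $f(u)$, for uniform $u$, with probability tending to zero.

### 2.4 Spread Data

Let $\mathcal H$ consist of the nonzero rational linear combinations of the functions $\cos(\omega x)-e^{-\omega^2/2}$, with $\omega\in\mathbb Q$. Each $h\in\mathcal H$ is bounded, has bounded derivatives, is even, and has Gaussian mean zero. Its coefficients $\hat h(l)$ in the orthonormal Hermite basis therefore vanish for $l\le1$.

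Given $h_1,\dots,h_m\in\mathcal H$, a matrix $R\in\{\pm1\}^{m\times n}$ and signs $\theta\in\{\pm1\}^m$, define

$$S_a(x):=\frac1{\sqrt n}\sum_{i=1}^nR_{ai}h_a(x_i),\qquad P_\theta(dx)\propto e^{\langle\theta,S(x)\rangle}\,\mathcal N(0,I_n)(dx).\tag{1}$$

Each $P_\theta$ is a product measure. We write $\mathbb E_0$ for expectation under $X\sim\mathcal N(0,I_n)$, and set $\widetilde S:=\mathbb E_0[S(X)\mid Y]$.

The strength with which a hidden-scale perturbation transmits $h$ is

$$J_h(G):=\mathbb E_0\big[\mathbb E_0[h(X_1)\mid Y_1]^2\big].$$

If the scale is revealed and $q=1/(1+\Lambda)$ has law $\pi$ on $[0,1]$, Mehler's formula gives instead

$$J^{\mathrm{rev}}_h(\pi):=\int\sum_{l\ge2}\hat h(l)^2q^l\,\pi(dq).$$

We compare observations of (1) with the Gaussian experiment $V\sim\mathcal N(F\theta,F)$, where $F\succeq0$. Under a prior $\mu$ on $\theta$, its posterior at $V=x$ is

$$g_F(\theta\mid x)\propto\mu(\theta)\exp\{\langle\theta,x\rangle-\tfrac12\theta^\top F\theta\}.$$

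## 3 Theoretical Guarantees

We first identify what a linear Gaussian observation can learn from spread data. We then show that hidden scales behave differently, derive the computational separation, and transfer it to reverse processes.

### 3.1 Reduction to Revealed Scale Mixtures

**Theorem 3.1 (Uniform reduction).** *Let the $h_a$ belong to a fixed finite subset of $\mathcal H$. There are $c,C>0$ such that, for large $n$ and $\log n\le m\le n^c$, some sign matrix $R$ has the following properties.*

1. *For every linear Gaussian observation, $F:=\mathrm{Cov}_0(\widetilde S)$ satisfies*
$$\big\|F-\mathrm{diag}\big(J^{\mathrm{rev}}_{h_a}(\pi)\big)\big\|_{\mathrm F}\le C\log n,\qquad \pi:=\frac1n\sum_{i=1}^n\delta_{K_{ii}}.$$

2. *Take either a linear Gaussian observation with this $F$, or a hidden-scale perturbation, including $\delta_0$, with $F:=\mathrm{diag}(J_{h_a}(G))$. For every prior on $\theta$,*
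$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\theta\mid Y),\,g_F(\cdot\mid\widetilde S)\big)\le n^{-1/7}.$$
*Given $\theta$, one can also couple $\widetilde S$ with $V\sim\mathcal N(F\theta,F)$ so that $\mathbb E\min\{1,\|\widetilde S-V\|_1\}\le n^{-1/7}$.*

The deviation in the first part is logarithmic even when $F$ has polynomially many rows. Most rows then depend on the observation essentially only through the empirical law of the diagonal of $K$. The second part is a uniform version of local asymptotic normality (Le Cam, 1986). Appendix A contains the proof.

### 3.2 Hidden and Revealed Scales Differ

**Theorem 3.2 (No revealed representation).** *For every nondegenerate scale law $G$ and every probability law $\pi$ on $[0,1]$, there is $h\in\mathcal H$ with $J_h(G)\ne J^{\mathrm{rev}}_h(\pi)$.*

The law $\pi$ need not be related to $G$. Every revealed mixture has $x^2-1$ as an eigenfunction of the operator that perturbs a Gaussian input and resamples it from the posterior. Appendix B shows that a nondegenerate hidden mixture does not.

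### 3.3 Computational Separation

**Theorem 3.3 (Main theorem).** *Suppose Assumption 2.1 holds. Fix a closed family $\mathcal A$ and $\varepsilon\in(0,1/2)$. There are laws $P_d$ on $\mathbb R^d$, with smooth densities and polynomial-size samplers, such that:*

*(a) For all large $d$ and all $G\in\mathcal A$, the hidden-scale perturbation with law $G$ is reversed with error at most $d^{-1/8}$ by a circuit of size polynomial in $d$ and $L(G)$.*

*(b) For each fixed scale law $G\notin\mathcal A$, every polynomial-size circuit family has reversal error $1-o(1)$.*

*(c) For every sequence of linear Gaussian observations with retained fractions in $[\varepsilon,1-\varepsilon]$, every polynomial-size circuit family has reversal error $1-o(1)$.*

Since (c) allows arbitrary sequences, it is uniform over observations and circuits obeying fixed polynomial bounds. It therefore also holds for random matrices that are independent of $X$ and revealed to the learner. Appendices C and D give the construction and the proof.

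### 3.4 Reverse-Process Consequences

In parts (i) and (iii) below, path laws are compared after rounding the data endpoint.

**Corollary 3.4 (Reverse paths and score risk).** *Under Assumption 2.1, the laws of Theorem 3.3 have the following properties.*

*(i) Let $X\to Y_1\to\dots\to Y_N$ be a Markov chain, one of whose levels is an observation as in Theorem 3.3(c). If a learned reverse Markov chain can be run from that level by a polynomial-size circuit, its path law is at total variation distance $1-o(1)$ from the exact one.*

*(ii) Let $X_t$ equal $X$ plus centered Gaussian noise with independent increments and covariance $\Sigma_t$, for $t\in[\tau,T]$. Suppose $\Sigma_\tau\preceq d^{-2}I$ and $\Sigma_T\succeq I$. Suppose also that $T$ and the norms of $\Sigma_t^{\pm1}$, $\dot\Sigma_t^{\pm1}$ and $\ddot\Sigma_t$ are polynomially bounded. If $s_t$ is the exact score, every polynomial-size score model $\hat s$ has*

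$$\mathcal R_{\mathrm{score},\tau}:=\frac12\int_\tau^T\mathbb E\big\|\dot\Sigma_t^{1/2}(\hat s_t-s_t)(X_t)\big\|^2dt\longrightarrow\infty.$$

*(iii) Fix $N$, let $Y_0=X$, and let the increments $Y_j-Y_{j-1}$ be independent hidden-scale noises with fixed scale laws $G_j$. If $G_1*\dots*G_j\in\mathcal A$ for all $j\le N$, some reverse Markov chain of polynomial size has path law within $o(1)$ of the exact one.*

The risk in (ii) is the denoising score matching loss minus its irreducible term, which is the corrected criterion of Anonymous (2027). The corollary is proved in Appendix E.

## 4 Examples

All examples use Assumption 2.1.

**A uniquely tractable law.** Let $\mathcal A$ consist of the rescalings of an inverse-gamma law. Theorem 3.3 gives data for which coordinatewise Student-t noise with one tail index is reversible at every amplitude. Each other fixed tail index fails, as do Gaussian and Laplace noise.

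**Truncated priors.** Let $\mathcal A$ consist of the rescalings of a law with five atoms. Every fixed law with at most four atoms then fails. More generally, if a class of scale laws omits some nondegenerate law and its rescalings, there are data on which the omitted law is tractable and no member of the class is.

**Revealing the scales.** Given its latent scale, the model of Anonymous (2027) is linear Gaussian. So is a coordinatewise scale mixture given all its scales. Theorem 3.3(c) applies to both whenever the retained fraction is in $[\varepsilon,1-\varepsilon]$. The same noise can thus have a tractable posterior when its scales are hidden and an intractable one when they are revealed.

**Autoregression.** Revealing the coefficients of $X$ one at a time, in any fixed basis, passes through a retained fraction near $1/2$. By Corollary 3.4(i), no basis admits efficient samplers for all the successive conditional laws with vanishing total error.

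## 5 Discussion

Assuming one-way functions, the shape of the noise is a computational resource that linear Gaussian design cannot supply. Every nondegenerate scale law is, up to amplitude, the only tractable one for some data. This supports learning the scale law nonparametrically, and it identifies a design that realizes the advantage: scales drawn per coordinate and hidden from the network. The cryptographic assumption is natural here, since average-case hardness of conditional sampling for a samplable law itself yields one-way functions (Impagliazzo & Luby, 1989).

The result has limits. The data are constructed for the proof, and the upper bound exhibits circuits without showing that training finds them. The score lower bound concerns total risk, not risk per coordinate. Because $P_d$ is samplable, an algorithm that ignores the forward process can still generate it. Nonlinear forward processes (Bartosh et al., 2024) and measurements chosen adaptively from the current sample are not covered. Whether adaptive linear measurements can replace hidden scales remains open.

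## AI Use Statement

This manuscript, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A Reduction to Revealed Scale Mixtures

Here we prove Theorem 3.1. Constants depend only on the fixed finite subset of $\mathcal H$. We write $x\lesssim y$ when $x\le Cm^Cy$.

### A.1 Choice of the sign matrix

**Lemma A.1.** *For large $n\ge m^2$, there is $R\in\{\pm1\}^{m\times n}$ such that every entry of $n^{-1}RR^\top-I$ is $O(\sqrt{\log n/n})$ and*

$$\big\|n^{-1}RDR^\top-n^{-1}(\operatorname{tr}D)I\big\|_{\mathrm F}\le C\log n\tag{2}$$

*for every $n\times n$ matrix $D$ whose absolute row and column sums are at most one.*

*Proof.* Draw the columns $r_1,\dots,r_n$ independently and uniformly. The entrywise bound holds with high probability by Hoeffding's inequality.

The matrix $(|D_{ij}|)$ is dominated entrywise by a doubly stochastic matrix. By Birkhoff's theorem, $D$ is therefore a convex combination of signed permutation matrices, and it suffices to prove (2) for these.

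Fix a permutation $\sigma$ and an $m\times m$ matrix $M$ with $\|M\|_{\mathrm F}=1$. Set

$$W_i:=r_i^\top Mr_{\sigma(i)}-\mathbf 1_{\{\sigma(i)=i\}}\operatorname{tr}M.$$

Each $W_i$ is a centered quadratic form in independent signs. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives $\mathbb Ee^{c_0|W_i|}\le2$ for an absolute constant $c_0>0$.

Coloring the cycles of $\sigma$ with three colors splits the $W_i$ into three families, each consisting of independent variables. By Hölder's inequality,

$$\mathbb E\exp\Big\{\frac{c_0}3\sum_i|W_i|\Big\}\le2^{n/3}.$$

Hence $\sum_i|W_i|\le Cn\log n$ except with probability $e^{-4n\log n}$. Take a union bound over the $n!$ permutations and a $1/2$-net of at most $5^{m^2}$ matrices $M$. The absolute values account for all choices of signs, and (2) follows. ∎

### A.2 The information matrix

Consider a linear Gaussian observation of standard Gaussian input. Two conditionally independent copies of $X$ given $Y$ are jointly Gaussian with cross-covariance $K$. Mehler's formula gives

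$$F_{ab}=\sum_{l\ge2}\hat h_a(l)\hat h_b(l)\,\big(n^{-1}RK^{\circ l}R^\top\big)_{ab},$$

where $K^{\circ l}$ is the entrywise power. For $l\ge2$,

$$\sum_j|K_{ij}|^l\le\sum_jK_{ij}^2=(K^2)_{ii}\le1.$$

Thus (2) applies to every $K^{\circ l}$. Moreover, $n^{-1}\operatorname{tr}K^{\circ l}=\int q^l\pi(dq)$ and $\sum_l\max_a\hat h_a(l)^2\le C$. Summing over $l$ proves the first part of the theorem.

For a hidden-scale perturbation, independence of the coordinates gives

$$\mathrm{Cov}_0(\widetilde S_a,\widetilde S_b)=(n^{-1}RR^\top)_{ab}\;\mathbb E_0\big[\mathbb E_0[h_a(X_1)\mid Y_1]\,\mathbb E_0[h_b(X_1)\mid Y_1]\big].$$

Since $m\ge\log n$, this differs entrywise from $\mathrm{diag}(J_{h_a}(G))$ by $\lesssim n^{-1/2}$.

### A.3 Gaussian approximation

For $\theta\in[-1,1]^m$, put $H:=\langle\theta,S\rangle$. Let $P^Y_\theta$ be the law of the observation, and define $Q_\theta\propto e^{\langle\theta,\widetilde S\rangle}P^Y_0$. Then

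$$\log\frac{dP^Y_\theta}{dQ_\theta}=\Xi+\text{const},\qquad\Xi:=\log\mathbb E_0[e^H\mid Y]-\mathbb E_0[H\mid Y].$$

We prove, for both classes of perturbations, that

$$\mathrm{TV}(P^Y_\theta,Q_\theta)\lesssim n^{-1/2},\tag{3}$$

$$\big|\log\mathbb E_0e^{\langle\theta,\widetilde S\rangle}-\tfrac12\theta^\top F\theta\big|\lesssim n^{-1/2},\tag{4}$$

$$\big|\mathbb E_{Q_\theta}\varphi(\widetilde S)-\mathbb E\varphi(V)\big|\lesssim n^{-1/2}\|\varphi\|.\tag{5}$$

Here $\|\varphi\|$ bounds the partial derivatives of orders one to three.

**Hidden scales.** Both laws in (3) are products. Each summand of $H$ is bounded by $Cm/\sqrt n$, so Hoeffding's lemma gives $\Xi=\sum_i\Xi_i(Y_i)$ with $0\le\Xi_i\le Cm^2/n$. Each coordinate contributes at most $Cm^4/n^2$ to the relative entropy, and Pinsker's inequality proves (3). Second-order expansion of the $n$ log moment generating functions proves (4).

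Under $Q_\theta$, the vector $\widetilde S$ is a sum of $n$ independent vectors with entries $O(n^{-1/2})$. The same expansion shows that its mean and covariance differ from $F\theta$ and $F$ by $\lesssim n^{-1/2}$. Lindeberg's replacement argument, with total third-moment error $\lesssim n\cdot n^{-3/2}$, proves (5).

**Linear Gaussian observations.** Whiten $Y$ to a standard Gaussian vector $\xi$ under $\mathbb E_0$. Then

$$X=U\xi+(I-K)^{1/2}\xi',\qquad UU^\top=K,$$

with $\xi'$ independent and standard Gaussian. The bounds

$$\|\nabla S_a\|\le C,\qquad\|\nabla^2S_a\|_{\mathrm{op}}\le Cn^{-1/2}\tag{6}$$

also hold for $\widetilde S_a$ as a function of $\xi$.

We use two standard facts (Bakry et al., 2014). First, the transport and log-Sobolev inequalities imply that tilting a standard Gaussian by the exponential of a $b$-Lipschitz function moves it by at most $b$ in $W_1$. Second, if $Q$ is $\frac12$-strongly log-concave, then $\mathrm{KL}(P\|Q)\le\mathbb E_P\|\nabla\log(dP/dQ)\|^2$.

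The gradient $\nabla_\xi\Xi$ is $U^\top$ times the change in the mean of $\nabla H$ when the law of $\xi'$ is tilted by $e^H$. The first fact and (6) give $\|\nabla\Xi\|\le Cm^2/\sqrt n$. For large $n$, (6) also makes $Q_\theta$ a $\frac12$-strongly log-concave law. The second fact proves (3).

For the other two estimates we use a Stein kernel, following Chatterjee (2009) and Nourdin et al. (2009). With $\xi''$ an independent copy of $\xi$, define

$$\chi_a(\xi):=\int_0^1\mathbb E_{\xi''}(\nabla\widetilde S_a)\big(t\xi+\sqrt{1-t^2}\,\xi''\big)\,dt,\qquad\Gamma_{ab}:=\langle\chi_a,\nabla\widetilde S_b\rangle.$$

The Gaussian covariance identity reads $\mathbb E_0[\widetilde S_a\Phi]=\mathbb E_0\langle\chi_a,\nabla\Phi\rangle$. In particular, $\mathbb E_0\Gamma=F$. By (6), each $\Gamma_{ab}$ is $Cn^{-1/2}$-Lipschitz. The Gaussian Poincaré inequality and the first fact give

$$\mathbb E_{Q_\theta}|\Gamma_{ab}-F_{ab}|\le Cm/\sqrt n.\tag{7}$$

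Taking $\Phi=\varphi(\widetilde S)e^{\langle\theta,\widetilde S\rangle}$ yields

$$\mathbb E_{Q_\theta}[\widetilde S\,\varphi(\widetilde S)]=\mathbb E_{Q_\theta}[\Gamma\theta\,\varphi(\widetilde S)+\Gamma\nabla\varphi(\widetilde S)].\tag{8}$$

For $\varphi=1$, the left side is the gradient in $\theta$ of $\log\mathbb E_0e^{\langle\theta,\widetilde S\rangle}$. Integration from $0$ to $\theta$, with (7), proves (4).

Finally, let $N\sim\mathcal N(0,F)$ be independent, and put $V_t:=F\theta+\sqrt t(\widetilde S-F\theta)+\sqrt{1-t}\,N$. Identity (8) and Gaussian integration by parts give

$$\frac d{dt}\mathbb E\varphi(V_t)=\frac1{2\sqrt t}\mathbb E\langle(\Gamma-F)\theta,\nabla\varphi(V_t)\rangle+\frac12\mathbb E\langle\Gamma-F,\nabla^2\varphi(V_t)\rangle.$$

Integrating over $t\in[0,1]$ and using (7) proves (5).

### A.4 Proof of the second part

By (4), the posterior in the family $Q_\theta$ is uniformly within $\lesssim n^{-1/2}$ of $g_F(\cdot\mid\widetilde S)$. By (3), replacing $Q_\theta$ with $P^Y_\theta$ changes the posterior by $\lesssim n^{-1/2}$ in expected total variation.

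Next, smooth a Lipschitz function with Gaussian noise of standard deviation $n^{-1/6}$. This changes the function by $\lesssim n^{-1/6}$ and gives $\|\varphi\|\lesssim n^{1/3}$. By (5) and Kantorovich duality, the $W_1$ distance between $\widetilde S$ under $Q_\theta$ and $V$ is $\lesssim n^{-1/6}$. Combining this coupling with (3) gives the required one. For small enough $c$, all errors are at most $n^{-1/7}$. ∎

## B Hidden and Revealed Scales Differ

Here we prove Theorem 3.2. Let $X\sim\mathcal N(0,1)$, $N=\sqrt\Lambda Z$ and $Y=X+N$. Put $q=1/(1+\Lambda)$ and $q_0=\operatorname{ess\,inf}q$. Given $(Y,q)$, the law of $X$ is $\mathcal N(qY,1-q)$. Hence

$$\psi(y):=\mathbb E[X^2-1\mid Y=y]=y^2w(y)-\mathbb E[q\mid Y=y],\qquad w(y):=\mathbb E[q^2\mid Y=y].$$

The posterior of $q$ is its prior reweighted by $\sqrt q\,e^{-qy^2/2}$. Thus $w(y)$ decreases to $q_0^2$ as $|y|\to\infty$.

Suppose that $J_h(G)=J_h^{\mathrm{rev}}(\pi)$ for all $h\in\mathcal H$. By uniqueness of Fourier transforms, $\mathcal H$ is dense among the even centered functions in Gaussian $L^2$. The operator $h\mapsto\mathbb E[\mathbb E[h(X)\mid Y]\mid X]$ preserves this space. By polarization, it has eigenfunction $x^2-1$ with eigenvalue $\beta:=\int r^2\pi(dr)$. Therefore

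$$\mathbb E\psi(x+N)=\beta(x^2-1)\ \text{ for almost every }x,\qquad\mathbb E\psi(Y)^2=2\beta.\tag{9}$$

### B.1 The tails determine the eigenvalue

Dividing (9) by $x^2$ shows that $\beta$ is the limit of $\mathbb E[(x+N)^2w(x+N)]/x^2$ as $x\to\infty$ outside a null set.

On $\{|N|\le2x\}$ the integrand is at most $9$. This event contributes $q_0^2$ in the limit, by dominated convergence. On the complement, the integrand is at most $9N^2w(N/2)/(4x^2)$. It remains to check that $\mathbb E[N^2w(N/2)]$ is finite.

Let $\nu$ and $p$ be the densities of $N$ and $Y$. Since $\nu$ is symmetric and decreasing on $(0,\infty)$,

$$\mathbb E[N^2w(N/2)]=8\int y^2w(y)\nu(2y)\,dy\le8\int y^2w(y)\nu(y)\,dy.$$

For $|y|\ge1$, the same monotonicity gives $p(y)\ge\nu(y)\,\mathbb P(0\le X\le1)$. Also,

$$\int y^2w(y)p(y)\,dy=\mathbb E[q^2Y^2]=\mathbb Eq\le1.$$

The expectation is thus finite, and $\beta=q_0^2$.

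### B.2 The variance gives a contradiction

We have

$$\mathbb E[\psi(Y)\cos Y]=\mathbb E[(X^2-1)\cos X]\;\mathbb Ee^{-\Lambda/2}\ne0.$$

Hence $\beta>0$, so $q_0>0$ and $\Lambda$ is bounded. Put $z:=q_0\mathbb E[1/q]$. Nondegeneracy gives $z<1$, and therefore

$$\mathrm{Var}(Y^2)=3\mathbb E[q^{-2}]-(\mathbb E[q^{-1}])^2\le\frac{3z-z^2}{q_0^2}<\frac2{q_0^2}.$$

On the other hand, $\mathbb E\psi(Y)=0$ and $\mathbb E[\psi(Y)Y^2]=\mathbb E[(X^2-1)(X+N)^2]=2$. The Cauchy–Schwarz inequality and (9) give

$$4\le2\beta\,\mathrm{Var}(Y^2)<4,$$

a contradiction. ∎

## C Encoding a One-Way Function

The codes in this appendix use the polarization construction of Sahai & Vadhan (2003). Its use with triangular discrimination, our measure of strength, appears in Berman et al. (2019). The separate encoding of $u$ and $f(u)$ follows Gupta et al. (2024).

### C.1 Threshold codes

For a channel with a uniform input sign, let $b$ be the posterior mean of that sign. Its *strength* is $\varrho:=\mathbb Eb^2$. The two output laws have total variation distance $\Delta=\mathbb E|b|$ and Hellinger affinity $\alpha=\mathbb E\sqrt{1-b^2}$. These satisfy

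$$1-\varrho\le\alpha\le1-\varrho/2,\qquad1-\alpha\le\Delta\le\sqrt{2(1-\alpha)}.$$

We use two operations, always sending different signs through independent channels. *Sharing* replaces a sign by uniformly random signs with that product. It multiplies posterior means, so it multiplies both $\varrho$ and $\Delta$. *Repetition* sends several copies of a sign and multiplies $\alpha$.

**Lemma C.1.** *Fix $0<c_-<c_+<1$. One sign can be encoded in $k^{O(1)}$ signs so that the resulting channel has $\Delta\le2^{-k}$ if $\varrho\le c_-$, and $\Delta\ge1-ke^{-k}$ if $\varrho\ge c_+$.*

*Proof.* Choose $\ell=O(\log k)$ with $(c_-/c_+)^\ell\le1/(24k)$, and set $N=\lceil2kc_+^{-\ell}\rceil$. Repeat a sign $N$ times and share each copy among $\ell$ signs.

If $\varrho\ge c_+$, the affinity is at most $\exp(-Nc_+^\ell/2)\le e^{-k}$. If $\varrho\le c_-$, it is at least $1-Nc_-^\ell\ge7/8$, so $\Delta\le1/2$. Now share the original sign among $k$ signs and encode each in this way. ∎

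### C.2 Box codes

Suppose there are $r$ channel types, with strength vector $\varrho\in[0,1]^r$. A *box* consists of a center $\varrho^0$ and a radius $\eta>0$ with all $\varrho^0_l\pm2\eta$ in $(0,1)$. An *instance* of the box is generated as follows.

1. Draw $u\in\{\pm1\}^k$ uniformly and set $v=f(u)$.
2. Repeat each bit of $u$ over the $r$ types. Encode copy $l$ with thresholds $(\varrho_l^0+\eta,\ \varrho^0_l+2\eta)$.
3. Share each bit of $v$ over the $r$ types. Encode share $l$ with thresholds $(\varrho_l^0-2\eta,\ \varrho_l^0-\eta)$.

The result is a vector $\theta$ of $m_0=k^{O(1)}$ signs, each assigned a type.

Define a sampler $\mathsf A$ as follows. It draws $u$ from its posterior given only the outputs of the $u$-codes. It then sets $v=f(u)$ and draws $\theta$ from its posterior given $u$, $v$ and all outputs. Each bit is encoded by a tree of sharing and repetition operations. Belief propagation therefore performs both draws exactly, in polynomial time, from the likelihoods of the individual signs.

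**Lemma C.2.** *The following statements hold with error $O(m_02^{-k})$.*

1. *If $\|\varrho-\varrho^0\|_\infty\le\eta$, the outputs determine $v$. Changing the encoded $u$ while keeping $v$ leaves their law unchanged.*
2. *If $\varrho_l\ge\varrho^0_l+2\eta$ for some $l$, then $\mathsf A$ recovers $u$.*
3. *If $\|\varrho-\varrho^0\|_\infty\ge2\eta$, then $\mathsf A$ samples the posterior of $\theta$.*

*Proof.* Apply Lemma C.1 and add the errors over bits and types. In the first case, every share of $v$ is recoverable and every copy of $u$ is hidden. In the second, one copy of each bit of $u$ is recoverable, and a posterior draw of a sign errs with probability $\mathbb E(1-b^2)/2\le1-\Delta$.

For the third statement, either the second applies or $\varrho_l\le\varrho^0_l-2\eta$ for some $l$. In the former case, both $\mathsf A$ and the exact posterior return the true $u$. In the latter, one share of each bit of $v$ is hidden, so the outputs of the $v$-codes are nearly independent of $u$ and of the other outputs. Either way the first draw of $\mathsf A$ is accurate, and its second draw is exact. ∎

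## D Computational Separation

Here we prove Theorem 3.3. The data have a main block, which gives (c), and a small auxiliary block, which gives (b).

### D.1 Choice of boxes

**Main types.** To $h\in\mathcal H$ we associate the channel $\theta\mapsto\mathcal N(J\theta,J)$, where $J=J_h(G)$ or $J=J_h^{\mathrm{rev}}(\pi)$. Its strength is a continuous, strictly increasing function of $J$, and lies in $(0,1)$ when $J>0$.

**Auxiliary types.** For a positive integer $\sigma$ and a rational $\omega>0$, store a sign $\theta$ in one coordinate with law

$$(1+\theta\sin\omega x)\,\mathcal N(0,\sigma^2)(dx).\tag{10}$$

Under a scale law $G$, the strength is $\mathbb E[\mathbb E[\sin\omega X\mid Y]^2]$ with $X\sim\mathcal N(0,\sigma^2)$. It is at most $1/2$, and it is positive because $\mathbb E[\sin\omega X\sin\omega Y]>0$.

As $\sigma\to\infty$, the noise $Y-X$ becomes independent of $Y$ in total variation. The strength therefore tends to

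$$\frac12\Big(\int e^{-\lambda\omega^2/2}G(d\lambda)\Big)^2.$$

By uniqueness of Laplace transforms, the auxiliary types distinguish every scale law from every other and from $\delta_0,\delta_\infty$.

**Continuity.** Weak convergence of scale laws implies total variation convergence of the noise laws, by Scheffé's lemma. Near $\delta_0$ the noise tends to zero in probability, and near $\delta_\infty$ the output becomes independent of the input. All strengths are consequently continuous on the scale laws together with $\delta_0,\delta_\infty$. The main strengths are also continuous in $\pi$.

**Covers.** Let $\mathcal B$ be the compact set of laws $\pi$ with mean in $[\varepsilon/2,1-\varepsilon/2]$. Fix $\pi\in\mathcal B$. Theorem 3.2 distinguishes it from each $G\in\mathcal A$, and $0<J_h^{\mathrm{rev}}(\pi)<J_h(\delta_0)$ distinguishes it from the two endpoints.

By compactness of $\bar{\mathcal A}$, there is a box with finitely many main types, centered at the strengths of $\pi$, such that

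$$\|\varrho(G)-\varrho^0\|_\infty\ge3\eta\qquad\text{for all }G\in\bar{\mathcal A}.\tag{11}$$

Finitely many of the open sets $\{\|\varrho-\varrho^0\|_\infty<\eta\}$ cover $\mathcal B$. We call their boxes the *main boxes*. By the Lebesgue number lemma, any two sufficiently close laws in $\mathcal B$ lie in a common one of these sets.

In the same way, each scale law outside $\mathcal A$ is the center of a box of auxiliary types satisfying (11). By separability, countably many such *auxiliary boxes* cover all these laws.

Clean data maximize every strength. By (11), the second case of Lemma C.2 therefore holds for every box when $Y=X$.

### D.2 The data law

Let $n=d-\lceil\sqrt d\rceil$ and $k=\lfloor d^{c'}\rfloor$. Let $m_0$ be the largest length of an instance of a main box. Concatenate $m_0^2$ independent instances of each main box into $\theta\in\{\pm1\}^m$. For small enough $c'>0$ we have $\log n\le m\le n^c$. Draw the first $n$ coordinates from (1), with $R$ as in Theorem 3.1.

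For auxiliary box number $j$, choose $c_j>0$ so that an instance with $k_j=\lfloor d^{c_j}\rfloor$ has length at most $d^{1/4}$ for large $d$. Include one independent instance once $d$ is so large that:

- this length bound holds and $k_j\ge\log^2d$;
- $j$, $1/\eta_j$ and the integers describing its types are at most $\log d$.

Store each of its signs in a separate coordinate using (10). This uses at most $d^{1/4}\log d$ coordinates. Fill the remaining ones with independent standard Gaussians.

The resulting law $P_d$ is a finite mixture of smooth product densities. It can be sampled by drawing the signs and then applying scalar rejection sampling.

### D.3 Proof of part (a)

Round $\log\Lambda$ to a grid of mesh $d^{-2}$ in $[-L(G)d^2,L(G)d^2]$. By Markov's inequality, this changes the scalar noise law by $O(d^{-2})$ in total variation, and hence the joint law by $O(1/d)$. For large $d$, each strength moves by less than the radius of its box. We may thus assume that $G$ has polynomially many atoms and satisfies (11) with $2\eta$ in place of $3\eta$.

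Under Gaussian input, each scalar posterior is now an explicit Gaussian mixture. So $\widetilde S$ and the likelihoods of the auxiliary signs are efficiently computable. On each auxiliary instance, run $\mathsf A$ and apply Lemma C.2.

On the main block, run $\mathsf A$ with likelihoods proportional to $e^{\theta_a\widetilde S_a}$. Here $F$ is diagonal, so these would be the exact likelihoods if $\widetilde S$ were replaced by $V$. The function

$$x\mapsto\mathrm{TV}\big(\mathsf A(\cdot\mid x),\,g_F(\cdot\mid x)\big)$$

is bounded and $O(1)$-Lipschitz in $\ell_1$, because the logarithms of the nonzero probabilities are $O(1)$-Lipschitz. Its mean at $x=V$ is $O(m2^{-k})$ by Lemma C.2. Theorem 3.1 then shows that we sample the posterior of $\theta$ with error $O(n^{-1/7})$.

Given all the signs and $Y$, the coordinates of $X$ are independent. Draw them by rejection from their Gaussian-input posteriors. The acceptance probability is bounded below on the main block. On an auxiliary coordinate, it is below $d^{-2}$ with probability $O(d^{-2})$ under the true joint law, so $d^3$ trials suffice. The total error is at most $d^{-1/8}$ for large $d$. ∎

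### D.4 A criterion for hardness

For each instance, a polynomial-size decoder $\mathsf D$ recovers $u$ from $[X]$ with probability $1-o(1)$. Indeed, adding uniform noise on the rounding cell restores the law of $X$ given the signs up to $o(1)$. One then applies the second case of Lemma C.2, together with Theorem 3.1 for $\delta_0$ if the instance is in the main block.

**Lemma D.1.** *Let $Y$ be a perturbation whose digits can be simulated from $X$ by polynomial-size circuits with error $o(1)$. Suppose some instance, with $k\ge d^{\Omega(1)}$, has two properties.*

- *Recovery: a measurable function $\hat v(Y)$ equals $v$ with probability $1-o(1)$.*
- *Hiding: encoding a fixed string in place of $u$, while keeping $v=f(u)$, changes the law of $(v,Y)$ by $o(1)$.*

*Then the test $f(\mathsf D(x))=\hat v(Y)$ passes with probability $1-o(1)$ at $x=[X]$. For every polynomial-size $\mathsf S$, it passes with probability $o(1)$ at $x=\mathsf S(Y)$. In particular, the reversal error is $1-o(1)$.*

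*Proof.* The first claim follows from recovery and the accuracy of $\mathsf D$.

Suppose $\mathsf S$ passes with probability at least $\gamma>0$ for infinitely many $d$. Then $f(\mathsf D(\mathsf S(Y)))=v$ with probability at least $\gamma-o(1)$. Given a challenge $v=f(u)$, encode it together with the fixed string, generate all other instances, and simulate $Y$. By hiding, $\mathsf D(\mathsf S(Y))$ is still a preimage of $v$ with probability at least $\gamma-o(1)$. This circuit has size polynomial in $k$, contradicting Assumption 2.1. ∎

### D.5 Proof of part (b)

A fixed $G\notin\mathcal A$ lies in an auxiliary box, which is present for all large $d$. The first case of Lemma C.2 gives recovery and hiding. The grid of Section D.3 simulates the noise, so Lemma D.1 applies. ∎

### D.6 Proof of part (c)

**Removing the auxiliary block.** Write $Y=A_1X^{(1)}+A_2X^{(2)}+BZ$, where $X^{(1)}$ is the main block. Put $Y^+:=A_1X^{(1)}+BZ$, and let $Y^-$ be the projection of $Y$ orthogonal to the columns of $A_2$. Both are linear Gaussian observations of $X^{(1)}$.

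Since $Y^-$ is a function of $Y$, it suffices to prove recovery from $Y^-$. Since $X^{(2)}$ is independent of the main block, it suffices to prove hiding for $Y^+$.

Their matrices satisfy $K^-\preceq K^{(1)}\preceq K^+$, where $K^{(1)}$ is the main diagonal block of $K$. The observation $Y^+$ adds at most $d-n$ linear functionals to $Y^-$, so

$$\operatorname{tr}(K^+-K^-)\le d-n.$$

The empirical laws $\pi^\pm$ of their diagonals are therefore within $O(d^{-1/2})$ in $W_1$. For large $d$, both belong to $\mathcal B$ and lie in a common main box.

**Choosing an instance.** Let $F^\pm$ be the information matrices, and set

$$\bar F^\pm:=\mathrm{diag}\big(J^{\mathrm{rev}}_{h_a}(\pi^\pm)\big),\qquad E^\pm:=F^\pm-\bar F^\pm.$$

Theorem 3.1 gives $\|E^\pm\|_{\mathrm F}\le C\log n$. The common box has $m_0^2$ instances. One of them has an index set $I$ whose rows satisfy

$$m_0\big(\|E^+_{I\cdot}\|_{\mathrm F}^2+\|E^-_{I\cdot}\|_{\mathrm F}^2\big)\le\frac{C\log^2n}{m_0}=o(1).\tag{12}$$

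In either Gaussian experiment,

$$V_I\sim\mathcal N\big(\bar F_{II}\theta_I+E_{I\cdot}\theta,\ \bar F_{II}+E_{II}\big).$$

We compare this with the independent channels $\mathcal N(\bar F_{II}\theta_I,\bar F_{II})$, to which the first case of Lemma C.2 applies. By compactness of $\mathcal B$, the diagonal of $\bar F$ is bounded away from zero. A mean error $e$, together with the covariance error $E_{II}$, therefore costs at most $C(\|e\|^2+\|E_{II}\|_{\mathrm F}^2)$ in relative entropy.

**Recovery.** Independence of the instances gives $\mathrm{Cov}(\theta)\preceq m_0\,\mathrm{Id}$. After subtracting the constant $E^-_{I\cdot}\mathbb E\theta$ from $V_I$, the mean error has second moment at most $m_0\|E^-_{I\cdot}\|_{\mathrm F}^2$. By (12) and Lemma C.2, the Gaussian experiment for $F^-$ determines $v$ with probability $1-o(1)$.

**Hiding.** Fix the signs outside $I$. Then $V_I$ is sufficient for $\theta_I$. After subtracting the known contribution of the other signs, the mean error is $E^+_{II}\theta_I$, whose squared norm is at most $m_0\|E^+_{II}\|_{\mathrm F}^2$. By (12) and Lemma C.2, replacing any given $u$ by the fixed string changes the Gaussian experiment for $F^+$ by $o(1)$, uniformly.

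**Transfer to the observations.** The map $x\mapsto g_F(\cdot\mid x)$ is $O(1)$-Lipschitz from $\ell_1$ to total variation. Theorem 3.1 therefore couples the posterior given $Y^\pm$ to the posterior given $V$, with expected error $o(1)$ uniformly over priors.

The optimal probability of recovering $v$ is the expected largest posterior probability of a value of $v$. The distance in the hiding statement is the expected absolute posterior mean of a fair sign that chooses between the two encodings. Both are expectations of Lipschitz functions of the posterior. So recovery holds for $Y^-$ and hiding holds for $Y^+$.

Finally, $Y$ can be simulated by hardwiring sufficiently many digits of $A$ and $B$. Lemma D.1 completes the proof. ∎

## E Reverse-Process Consequences

Here we prove Corollary 3.4.

### E.1 Discrete linear Gaussian chains

Let $Y_j$ be the specified level. By Theorem 3.3(c), the exact and learned laws of $[X]$ given $Y_j=y$ are at distance $1-o(1)$ for all $y$ in a set of exact probability $1-o(1)$.

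Consider the event that $Y_j$ belongs to this set and that the exact conditional probability of the endpoint exceeds the learned one. It has probability $1-o(1)$ under the exact path law. It has probability $o(1)$ under the learned law, whatever the learned marginal of $Y_j$. This proves (i).

### E.2 Score risk

The retained fraction $d^{-1}\operatorname{tr}(I+\Sigma_t)^{-1}$ equals $1/2$ at some time $t_*$. Choose an inverse polynomial step size $h$. Draw $t_0$ uniformly from $[t_*-h,t_*]$ and use the grid $t_i=t_0-ih$, ending at $\tau$. For small enough $h$, the retained fraction at $t_0$ is in $[\varepsilon,1-\varepsilon]$, and $\dot\Sigma_t\preceq2\dot\Sigma_{t_i}$ within each step.

Start from the true $X_{t_0}$ and run the reverse diffusion with the score frozen at $\hat s_{t_i}(X_{t_i})$ on each step. This takes polynomially many network evaluations and Gaussian draws. By Girsanov's theorem, the relative entropy of the exact path law with respect to the simulated one is at most

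$$\frac12\sum_i\int_{t_{i+1}}^{t_i}\mathbb E\big\|\dot\Sigma_t^{1/2}\big(\hat s_{t_i}(X_{t_i})-s_t(X_t)\big)\big\|^2dt.$$

The process $s_t(X_t)$ is a martingale in reverse time, with second moment at most $\operatorname{tr}\Sigma_\tau^{-1}$. Orthogonality of its increments bounds the last display by

$$h\sum_i\mathbb E\big\|\dot\Sigma_{t_i}^{1/2}(\hat s_{t_i}-s_{t_i})(X_{t_i})\big\|^2+h\sup_t\|\dot\Sigma_t\|\operatorname{tr}\Sigma_\tau^{-1}.$$

For small enough $h$, its mean over $t_0$ is at most $2\mathcal R_{\mathrm{score},\tau}+o(1)$. Fix a value of $t_0$ attaining this bound.

The log density of $P_\theta$ has Hessian of norm at most two, and $\mathbb E\|X_\tau-X\|^2\le1/d$. Given $\theta$, the main blocks of $X_\tau$ and $X$ thus have laws within $o(1)$ in total variation, and $\mathsf D$ also decodes $X_\tau$.

Apply the test of Lemma D.1 to the endpoint, with $Y=X_{t_0}$ and the instance from Section D.6. It passes with probability $1-o(1)$ under the exact process and $o(1)$ under the simulated one. By data processing, the relative entropy diverges. Hence $\mathcal R_{\mathrm{score},\tau}\to\infty$, proving (ii).

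### E.3 Hidden-scale chains

The level $Y_j$ is a hidden-scale perturbation with law $G_1*\dots*G_j\in\mathcal A$. Start from a sample of $Y_N$, which is efficiently samplable. To step back from $Y_j$, draw $\widehat X$ using Theorem 3.3(a). If $j=1$, output $\widehat X$.

Otherwise, in each coordinate, draw the variances of $Y_{j-1}-X$ and $Y_j-Y_{j-1}$ from their posterior given the total increment $Y_j-\widehat X$, using the grid of Section D.3. Then draw $Y_{j-1}$ from the corresponding Gaussian bridge.

A finite logarithmic moment implies $\mathbb P(\Lambda<2^{-d})=o(1/d)$, so rounding $\widehat X$ costs $o(1)$. Each step therefore has error $o(1)$ under the exact law of its input. Adding the $N$ errors proves (iii). ∎
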